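# Exact Equivalence of Causal Models with Hidden Common Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal models are equivalent if they generate the same distributions over the observable variables. When some variables are hidden, the graphical criteria in use compare only conditional independencies, and so identify models that data can tell apart. This paper gives a complete criterion for bow-free semi-Markovian models, in which two observables may be joined by an arrow or by a hidden common cause of their own. The number of variables is arbitrary and no parametric form is assumed. Each model has a canonical *exact pattern*, computable in cubic time, and two models generate the same distributions if and only if their exact patterns coincide. Every hidden common cause shown in the exact pattern occurs in every equivalent causal model, whatever hidden variables that model uses.

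## 1 Introduction

An *embedded causal model* is a dag $D$ in which only some variables are observable. Let $M(D)$ be the set of distributions, or *laws*, that Bayesian networks over $D$ induce on the observables, for all choices of finite domains. Two models with the same observables are *equivalent* if they have the same set of laws. This is the definition of [Verma and Pearl 90]. That paper shows that two dags without hidden variables are equivalent exactly when they share their links and their uncoupled head-to-head nodes. Its main theorem proposes a similar criterion for embedded models, in terms of patterns defined by d-separation.

As a statement about conditional independence, that criterion was later corrected and made efficient [Spirtes and Richardson 96], [Ali et al 09], [Hu and Evans 20]. Hidden variables, however, also impose other equalities [Evans 18] as well as inequalities, so none of these criteria decides whether $M(D_1)=M(D_2)$. That problem is stated as open in [Evans 23]. Sufficient conditions appear in [Henson et al 14] and [Evans 16]. The closest earlier work, [Ansanelli et al 25], classifies the models consistent with a fixed ordering completely for three observables and partly for four. For linear Gaussian bow-free models, [van Ommen 24] compares equality constraints only.

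| Model | Arrows | Hidden common causes |
|---|---|---|
| (a) | 1→2, 3→4 | 1↔3, 1↔4, 2↔3, 2↔4 |
| (b) | 1→2, 3→4, 1→3 | 1↔4, 2↔3, 2↔4 |
| (c) | 1→2, 3→4, 2→4 | 1↔3, 1↔4, 2↔3 |

Figure 1: Three models with the same independencies.

Figure 1 illustrates the difficulty. All pairs are linked in each model, so none implies any conditional independence. Yet it will follow that (b) generates every law, while (a) and (c) generate two different proper subsets.

This paper solves the equivalence problem for all *hybrid graphs*. In such a graph each pair of observables has at most one link, directed or bi-directional, and the arrows form no cycle. As in [Verma and Pearl 90], a link $u\leftrightarrow v$ stands for a hidden root whose only children are $u$ and $v$. These are the semi-Markovian models that are bow-free in the sense of [Brito and Pearl 02]. They include the models given in this way by all directed ancestral graphs.

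Section 2 defines the exact pattern. Section 3 shows that two kinds of fully linked triples can be detected from distributions. Section 4 proves the equivalence theorem, and Section 5 discusses its consequences for model building.

## 2 Patterns of Hybrid Graphs

Let $H$ be a hybrid graph. Two variables joined by $\leftrightarrow$ are *spouses*, and a variable with a spouse is *confounded*.

A law belongs to $M(H)$ exactly when it has a *realization* of the following kind. There are independent finite hidden variables: one, $\lambda_{uv}$, for each pair of spouses, and one private to each observable. Write $\Lambda_v$ for those that $v$ sees. Each $v$ outputs a function $f_v$ of $\Lambda_v$ and of its parents' outputs.

Hidden values of probability zero are discarded, and a *point* is a joint value of all hidden variables. The outputs at every point therefore lie in the support of the law. A variable with a one-element domain is *silent*, and the others are *active*. Variables not mentioned in the description of a law are silent.

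Two facts will be used throughout. First, only spouses see a common hidden variable, so a parent and its child never do. Second, the points form a product set. Hence a quantity that is a function of each of two sets of hidden variables is a function of their intersection.

The first lemma is a special case of rules in [Henson et al 14] and [Evans 16].

**Lemma 1** *Suppose $w$ is the only spouse of $v$, and every parent of $v$ is a parent of $w$. Replacing $v\leftrightarrow w$ by $v\to w$ gives an equivalent hybrid graph.*

**Proof:** A directed path from $w$ to $v$ would pass through a parent of $w$, so no cycle is created. The old graph simulates the new one by placing the private randomness of $v$ in $\lambda_{vw}$, which lets $w$ compute the output of $v$. Conversely, write $\pi$ for the outputs of the parents of $v$. Then
$$P(\lambda_{vw})\,P(v\mid\lambda_{vw},\pi)=P(v\mid\pi)\,P(\lambda_{vw}\mid v,\pi).$$
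In the new graph $w$ sees $v$ and $\pi$, so it can draw $\lambda_{vw}$ privately from the last factor. □

Call this replacement an *exchange*, and call a graph *reduced* if no exchange applies. Thus $H$ is reduced exactly when, for every ordered pair of spouses $u,w$, there is a *witness* $z$: a spouse of $u$ other than $w$, or a parent of $u$ that is not a parent of $w$.

**Definition 1** *(Exact Pattern) Apply exchanges until the graph is reduced. Keep the bi-directional links, the arrows with a confounded endpoint, and the arrows in any configuration $u\to v\leftarrow w$ with $u,w$ non-adjacent. Make all other links undirected. The result is the exact pattern.*

Theorem 2 will show that the order of the exchanges does not matter. Part of the pattern can be detected by perfect correlations, a device familiar from [Fritz 12] and [Steudel and Ay 15].

**Lemma 2** *The law in which all members of a set $W$ output the same fair bit is in $M(H)$ if and only if the members with no parent in $W$ are either a single variable or a pair of spouses.*

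**Proof:** If they are, they draw the bit and the others copy it. Conversely, the bit is a function of $\Lambda_v$ for each such member $v$. It is not constant, so some hidden variable is seen by all of them. □

Applied to pairs, the lemma shows that equivalent hybrid graphs have the same adjacencies. Applied to triples, it shows that they have the same *uncoupled head-to-head nodes*, meaning nodes adjacent to two non-adjacent variables and a parent of neither.

## 3 Invariant Triangles

Lemma 2 cannot separate the models of Figure 1. The missing information lies in two kinds of triangles.

**Definition 2** *(Triangle Types) A triple $(x,d,y)$ with $x\to d$ and $x\leftrightarrow y$ has type I if $d\to y$, and type II if $d\leftrightarrow y$.*

In isolation, either triangle generates every law, because $y$ can be told the output of $x$ through $\lambda_{xy}$. The aim is to show that the rest of a reduced graph can prevent this.

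To each type we attach a *box*. Given a bit $i$ in the output of $x$, it appends symbols $a,b,c$ to the outputs of $x,y,d$ respectively.

- **Box I:** $b$ and $c$ are independent fair bits, and $a=b+ic \pmod 2$.
- **Box II:** $b=c$ is uniform on $\{1,\dots,25\}$, and $a=ib$.

Box I is the correlation of [Popescu and Rohrlich 94].

**Definition 3** *(Round) In a round of a hybrid graph $G$, each variable appends a symbol to its output. The symbol is computed from its old output, the extended outputs of its parents in $G$, and fresh hidden variables of $G$. We say that $G$ acts on $H$ if every round of $G$ maps $M(H)$ into itself.*

If $G$ is equivalent to $H$, then $G$ acts on $H$: realize the old law in $G$, and run the round alongside it.

**Lemma 3** *Let $x,d,y$ be pairwise adjacent in $G$.*

*(1) If $x$ is not a parent of $y$, a round of $G$ produces Box I, except possibly when $x\to d$, $x\leftrightarrow y$, and $y$ is not a parent of $d$.*

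*(2) A round of $G$ produces Box II, except possibly when $d\leftrightarrow y$ and neither $d$ nor $y$ is a parent of $x$.*

**Proof:** (1) If $x$ is not a parent of $d$, it can learn both $b$ and $c$, through arrows or hidden variables, and compute $a$. Otherwise $x\to d$, and outside the exception either $y\to d$, or $y\to x$ and $d\leftrightarrow y$. In both cases $y$ can make $b$ known to $x$ and $d$. If $i=0$, let $a=b$ and let $c$ be a fresh bit. If $i=1$, let $a$ be a fresh bit and $c=a+b$.

(2) The box is symmetric in $d$ and $y$. If they are joined by an arrow, say $d\to y$, then $y$ copies $d$, and it remains to produce $(a,c)$. If $x\to d$, then $x$ draws $a$, and $d$ copies it when $i=1$ and draws its own symbol otherwise. If not, $x$ can learn $c$. Finally, if $d\leftrightarrow y$ and one of them is a parent of $x$, they share $b$ and $x$ reads it. □

The next lemma makes precise the sense in which $y$ must know $i$ when a triangle realizes its own box.

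**Lemma 4** *Let $(x,d,y)$ have type I or II in $H$. Consider a realization in which $i$ is a fair bit and $x,y,d$ output $(i,a),b,c$ according to the box of that type. Suppose every other active variable outputs $i$ and is not a parent of $y$. For type I, suppose also that $i$ is a function of $\Lambda_d$ alone or does not depend on $\Lambda_d$. Then $i$ is not a function of $b$ and the hidden variables outside $\Lambda_y$.*

**Proof:** Let $\kappa$ denote the hidden variables outside $\Lambda_y$, and suppose $i=T(b,\kappa)$. In both boxes $i$ and $b$ are independent.

*Type I.* Take any point, with values $(i,a)$, and any bit $c'$. Some point has values $(i,a,c')$. Copy its $\Lambda_d$ into the first point. By hypothesis $i$ is unchanged. So are $\Lambda_x$ and $\Lambda_y$, and hence so is $a$. Now $d$ outputs $c'$, and it is the only active parent of $y$. Therefore
$$f_y(c',\Lambda_y)=a+ic'\qquad(c'=0,1).$$
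So $a$ and $i$ are functions of $\Lambda_y$. At a point with $i=0$ we have $b=a$, and varying $\kappa$ changes neither $i$ nor $b$. For this $b$, then, $T(b,\kappa)=0$ for every $\kappa$. This contradicts the independence of $i$ and $b$.

*Type II.* Here $b$ is a function of $\Lambda_y$, so for each value $\beta$ we have $T(\beta,\kappa)=1$ with probability $1/2$. By averaging over two independent copies of $\kappa$, there are values $\kappa_1,\kappa_0$ for which
$$B=\{\beta: T(\beta,\kappa_1)=1,\ T(\beta,\kappa_0)=0\}$$
has at least $25/4$ elements.

Let $g(\lambda_{xy})$ be the symbol $a$ that $x$ computes under $\kappa_1$ when all its active parents output 1. Let $h(\lambda_{dy})$ be the symbol that $d$ computes under $\kappa_0$ when $x$ outputs $(0,0)$ and its other active parents output 0. If $b=\beta\in B$, then $g=h=\beta$. Since $g$ and $h$ are independent, $P(g=\beta)P(h=\beta)\ge 1/25$. The Cauchy–Schwarz inequality gives
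$$|B|/5\le\sum_\beta\sqrt{P(g=\beta)P(h=\beta)}\le 1,$$
a contradiction. □

Say that a realization *ties* a quantity to a hidden variable if the quantity is a function of that variable alone. The plan is to tie $i$ to a hidden variable that $y$ does not see, by making another variable report it. [Fritz 12] uses such a report to certify the settings of a Bell experiment. Here the reporter may be a parent of $y$ and give the bit away. We therefore ask for the report only rarely. The next lemma shows that a rare report can be removed while the tie remains.

**Lemma 5** *Let $t$ be a function of the output of $v$, and suppose no realization of the law $Q$ ties $t$ to the hidden variable $\mu$. Let $R$ be a law on enlarged domains, in which the domain of $v$ is unchanged and the parents of $v$ are silent. Then, for all small $\varepsilon>0$, no realization of $(1-\varepsilon)Q+\varepsilon R$ ties $t$ to $\mu$.*

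**Proof:** Let $C$ be the set of laws on the old domains that have a realization tying $t$ to $\mu$. This set is compact, by the argument of [Rosset et al 18]. Indeed, the law is linear in the distribution of each hidden variable. By Carathéodory's theorem, each hidden variable in turn can be restricted to a bounded number of its values, with new probabilities and the same law. Restriction preserves the tie. Finitely many choices of functions remain, so $C$ is a finite union of continuous images of products of simplices.

Take a realization of the mixture that ties $t$ to $\mu$. Change each function so that it returns a fixed old value in place of any new value. Nothing changes at points where all outputs were old, and the output of $v$ changes nowhere. The resulting law lies in $C$ and is pointwise at least $(1-\varepsilon)Q$. As $Q\notin C$, this is impossible for small $\varepsilon$. □

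**Lemma 6** *Let $H$ be reduced, let $(x,d,y)$ have type I or II in $H$, and let $G$ act on $H$. Then no round of $G$ on these three variables produces the box of that type.*

**Proof:** Suppose one does. We construct a law that arises from a member of $M(H)$ by a round of $G$, yet has no realization. Graphical terms and realizations refer to $H$ unless stated otherwise.

Consider directed paths
$$z_0\to z_1\to\dots\to z_k=x\to z_{k+1}=d,\qquad k\ge0.$$
For $j\le k$, call $z_j$ *plain* if it is a spouse of $y$, and each of its other spouses is a parent of $y$ and has no parent among $z_{j+1},\dots,z_{k+1}$. Choose a longest path in which $z_1,\dots,z_k$ are plain and $z_0$ is not a parent of $y$. The path with $k=0$ qualifies, and no qualifying path contains $y$.

Let $Q$ be the law in which $z_0,\dots,z_k$ output a common fair bit $i$ and the box is then appended. Since $G$ acts on $H$, we have $Q\in M(H)$. By Lemma 4,

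$$\text{no realization of } Q \text{ ties } i \text{ to a hidden variable outside } \Lambda_y. \tag{1}$$

**Case 1: $z_0$ is a child of $y$.** By acyclicity the type is II. The only active parent of $z_0$ is $y$, so $i$ is a function of $b$ and $\Lambda_{z_0}$. This contradicts Lemma 4.

In the remaining cases $z_0$ has no parent that is active in $Q$.

**Case 2: $z_0$ has a spouse $w\ne y$ with a parent $z_j$, where $1\le j\le k+1$.** Choose the pair $(w,j)$ with $j$ least. Then $z_j$ is not a spouse of $z_0$. For $j=1$ it is a child, and for $j>1$ the pair $(z_j,j-1)$ would contradict minimality.

Modify $Q$ by an alarm of probability $\varepsilon$. Under the alarm, $w$ outputs $(*,i)$, the other variables among $z_j,\dots,z_{k+1},y$ output a new symbol $*$, and $z_0,\dots,z_{j-1}$ keep their usual law.

This law is in $M(H)$. Take $i$ from $\lambda_{z_0w}$. The variable $z_j$ shares the alarm with $y$, which is its spouse or child, and passes it to $w$ and down the path. In the round of $G$, alarmed variables append nothing. If $x$ is not alarmed but has an alarmed parent in $G$, it draws $a$ by itself, with the correct law given $i$.

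Take any point of a realization. Some alarmed point has the same outputs at $z_0,\dots,z_{j-1}$. Copy its $\Lambda_{z_j}$ into the first point. This leaves $\Lambda_{z_0}$ and $\Lambda_w$ unchanged, and hence $i$. It also leaves the outputs of $z_0,\dots,z_{j-1}$ unchanged. They all equal $i$, apart from the symbol $a$ when $z_j=d$, and $d$ shares no hidden variable with $x$. These variables include all active parents of $z_j$, so the alarm is now raised.

All active parents of $w$ now output $*$, and $w$ reports $i$. Thus $i$ is a function of $\Lambda_w$ as well as of $\Lambda_{z_0}$, so it is tied to $\lambda_{z_0w}$. For small $\varepsilon$ this contradicts (1) and Lemma 5.

Assume from now on that Case 2 fails. In particular, $z_0$ has no spouse on the path.

**Case 3: $z_0$ is not plain.** If $z_0$ is not a spouse of $y$, then in a realization of $Q$ the bit $i$ depends on neither $\Lambda_y$ nor $\Lambda_d$. This contradicts Lemma 4.

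Otherwise $z_0$ has a spouse $w\neq y$ that is not a parent of $y$. Let $w$ output $i$ too. The resulting law is in $M(H)$, and in any realization $i$ does not depend on $\Lambda_d$. The only possible active parent of $w$ is $y$. If $w$ is a spouse of $y$, then $i$ is tied to $\lambda_{z_0w}$. If not, $i$ is a function of $b$ and $\Lambda_w$, which is disjoint from $\Lambda_y$. Both contradict Lemma 4.

**Case 4: $z_0$ is plain.** This case needs a sequence of reporters, each certifying the bit of the previous one.

*Step 1: the sequence.* Put $v_0=y$ and $v_1=z_0$. Call $v_j$ *dominated* if all its parents, and all its spouses other than $v_{j-1}$, are parents of $v_{j-1}$. Since $z_0$ is plain and the path is longest, $v_1$ is dominated. Because $H$ is reduced, a dominated $v_j$ has a spouse other than $v_{j-1}$. Let $v_{j+1}$ be the earliest such spouse in a fixed topological order.

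The parent sets of the dominated terms are nested, so $v_l\to v_j$ whenever $l\ge j+2$. By acyclicity the sequence reaches a first term $v_{m+1}$ that is not dominated, with $m\ge1$.

Put $S_1=\{z_0,\dots,z_{k+1},y\}$ and $S_j=S_{j-1}\cup\{v_j\}$. For $2\le j\le m+1$,

$$v_j \text{ lies outside } S_{j-1} \text{ and has no parent in } S_{j-1}. \tag{2}$$

For $j=2$ this holds because $z_0$ is plain. For $j\ge3$, the variable $v_j$ is a spouse of $v_{j-1}$ and a proper ancestor of every other member of $S_{j-1}$.

*Step 2: the reports.* Put $Q_1=Q$ and $t_1=i$. For $1\le j<m$, obtain $Q_{j+1}$ from $Q_j$ by letting $v_{j+1}$ output
$$(t_{j+1},\;t_{j+1}t_j),$$
where $t_{j+1}$ is an independent bit equal to 1 with small positive probability. These probabilities can be chosen successively so that, for $1\le j\le m$,

$$\text{no realization of } Q_j \text{ ties } t_j \text{ to } \lambda_{v_jv_{j+1}}. \tag{3}$$

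For $j=1$ this is (1). Suppose a realization of $Q_{j+1}$ ties $t_{j+1}$ to $\lambda_{v_{j+1}v_{j+2}}$. By (2), neither $v_j$ nor $v_{j+1}$ has an active parent. Fix $\lambda_{v_{j+1}v_{j+2}}$ at a value giving $t_{j+1}=1$. This does not affect $v_j$, and $v_{j+1}$ then always reports $t_j$. Hence $t_j$ is tied to $\lambda_{v_jv_{j+1}}$. By (3) for $j$ and Lemma 5, this is impossible when $P(t_{j+1}=1)$ is small.

*Step 3: the last report.* Write $v=v_m$, $w=v_{m+1}$, $t=t_m$ and $S=S_m$. As $w$ is not dominated, it has a parent or spouse $e\ne v$ that is not a parent of $v$. Note that $e\notin\{v_0,\dots,v_m\}$, since $v_0,\dots,v_{m-1}$ are children of $w$.

Extend $Q_m$ by an independent bit $s$ with $P(s=1)=\varepsilon$. Let $e$ append $s$ to its output, and let $w$ output $(s,st)$. The extended law is in $M(H)$: take each $t_j$ from $\lambda_{v_jv_{j+1}}$, share $s$ over the link between $e$ and $w$, and then append the box.

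We show that every realization of this law ties $t$ to $\lambda_{vw}$. For small $\varepsilon$ this contradicts (3) and Lemma 5. Note that $v$ has no active parent, and $w$ has none except possibly $e$.

*Step 4: the ancestors of $e$.* Let $A$ consist of the members of $S\setminus\{e\}$ with a directed path to $e$ inside $S\cup\{e\}$. We claim that

$$e \text{ has no spouse in } A, \text{ except possibly } d \text{ when } d\to y\to e. \tag{4}$$

Let $u\in S$ be a spouse of $e$, and so not a parent of $e$.

- If $u=y$, then $u$ has no child in $S$, so $u\notin A$.
- If $u=d$, its only possible child in $S$ is $y$. This gives the exception.
- If $u=z_j$ with $j\le k$, directed paths from $u$ inside $S$ reach only $z_{j+1},\dots,z_{k+1}$ and $y$. As $u$ is plain, none of these is a parent of $e$.
- If $u=v_l$ with $l\ge2$, then $e$ is a parent of $v_{l-1},\dots,v_0$, and hence an ancestor of all of $S_{l-1}$. By (2), directed paths from $u$ inside $S$ reach only $S_{l-1}$. So $u\notin A$.

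*Step 5: $e$ is a parent of $w$.* By (2), $e\notin S$. It precedes $w$, so by the choice of $w$ it is not a spouse of $v$. Since $e\to w\to y$, the exception in (4) does not occur. Also $w$ is not a parent of any member of $A$. Changing $\Lambda_e$ therefore affects neither the outputs of $A$, nor $\Lambda_v$, nor $\Lambda_w$.

The bit $s$ is independent of the outputs of the parents of $e$. So at any point, some change of $\Lambda_e$ makes $s=1$, and then $w$ reports $t$. Thus $t$ is a function of $\Lambda_w$ as well as of $\Lambda_v$, and is tied to $\lambda_{vw}$.

*Step 6: $e$ is a spouse of $w$.* Fix a value of $\lambda_{vw}$, and consider only points with that value. If one of them has $s=1$, holding $\Lambda_w$ fixed there shows that $t$ is constant on all of them. So suppose that $s=0$ on all of them and that $t$ is not constant.

One of these points has $i=0$. For $m=1$ this holds because $t=i$. For $m\ge2$, the active parents of $z_0$ are $v_3,\dots,v_m,w$ and possibly $e$, in which case $e\notin S$. Their outputs are independent of $i$. They are also unaffected by a change of $\Lambda_{z_0}$, since $s$ stays 0 and no parent is a spouse. Some such change therefore gives $i=0$.

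Start from that point and vary $\Lambda_e$. The output of $w$ stays $(0,0)$. By (4), the outputs of $A$ are unchanged, except possibly those of $d$ and $y$ in the exceptional case. In that case $d$ is not a parent of $e$, and $y$ still outputs $b=a$, because the type is I and $i=0$.

So the parents of $e$ keep their outputs, and $e$ answers them with $s=0$ for every value of $\Lambda_e$. This contradicts the independence of $s$ from those outputs. Hence $t$ is constant for each value of $\lambda_{vw}$, as required. □

## 4 Equivalence of Embedded Causal Models

The first consequence compares a hybrid graph with a completely arbitrary model. In an embedded causal model, call $u$ a *direct cause* of $w$ if there is a directed path from $u$ to $w$ whose interior nodes are all hidden.

**Theorem 1** *Let $u\leftrightarrow w$ be a link of a reduced hybrid graph $H$, and let $D$ be any embedded causal model equivalent to $H$. Then in $D$ neither of $u,w$ is a direct cause of the other, and some hidden variable is a direct cause of both.*

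**Proof:** Form a hybrid graph $G$ on the observables. Draw an arrow for each direct cause in $D$. Draw a bi-directional link for each remaining pair that has a hidden common direct cause. A round of $G$ can be run in $D$ by enlarging the hidden domains, so $G$ acts on $H$. Applying rounds to the silent law gives $M(G)\subseteq M(H)$.

Two variables non-adjacent in $G$ are independent in $D$ when all others are silent. By Lemma 2, therefore, $G$ and $H$ have the same adjacencies. By symmetry it remains to exclude $u\to w$ in $G$.

Suppose this arrow is present, and let $z$ be a witness for $u,w$ in $H$. If $z$ is not adjacent to $w$, or is a spouse of both, Lemma 2 shows that a common bit on $\{z,u,w\}$ is not in $M(H)$. But it is in $M(G)$, where $z$ and $u$ share it and $w$ copies it. Four possibilities remain.

| Links in $H$ | $(x,d,y)$ | Type | The arrow $u\to w$ of $G$ |
|---|---|---|---|
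| $z\leftrightarrow u,\ z\to w$ | $(z,w,u)$ | II | $y\to d$ |
| $z\leftrightarrow u,\ w\to z$ | $(w,z,u)$ | II | $y\to x$ |
| $z\to u,\ z\leftrightarrow w$ | $(z,u,w)$ | II | $d\to y$ |
| $z\to u,\ w\to z$ | $(w,z,u)$ | I | $y\to x$ |

In each row $G$ produces the corresponding box, by Lemma 3. This contradicts Lemma 6. □

In particular, equivalent reduced hybrid graphs have the same bi-directional links. Given this, Lemmas 3 and 6 leave just one orientation for the arrows in a triangle of either type. So such graphs also have the same triangles of each type. The next lemma determines all arrows at confounded variables.

**Lemma 7** *Let $G$ and $H$ be equivalent reduced hybrid graphs. If $u$ is confounded and $w\to u$ in $H$, then $w\to u$ in $G$.*

**Proof:** For any variable $w$, let $U_w$ consist of the variables that are children of $w$ in $H$ and parents of $w$ in $G$. We must show that $U_w$ has no confounded member.

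First, if $u\in U_w$ and $u\leftrightarrow q$, then $q\in U_w$. The variable $q$ is adjacent to $w$, since otherwise $u$ would be an uncoupled head-to-head node in $H$ but not in $G$. If $q\leftrightarrow w$, then $(w,u,q)$ has type II in $H$. If $q\to w$ in $H$, then $(q,w,u)$ has type I in $H$. Either would force $w\to u$ in $G$, so $w\to q$ in $H$. If $w\to q$ in $G$ too, then $(u,w,q)$ would have type I in $G$ but not in $H$. Hence $q\in U_w$.

Second, with the same $u$ and $q$, let $p$ be a parent of $u$ but not of $q$ in $H$. We show that $p\in U_w$. Note that $p\ne w$. We have $p\to u$ in $G$, since otherwise $u\in U_p$ and so $q\in U_p$. The variables $p$ and $w$ are adjacent, because $u$ is head-to-head between them in $H$ only. Their link is not bi-directional, or $(p,u,w)$ would have type I in $G$ only. By acyclicity, $p\to w$ in $G$.

Now $w$ is head-to-head between $p$ and $q$ in $G$ only, so $p$ and $q$ are adjacent. If $p\leftrightarrow q$, then $p\in U_w$ by the first part. Otherwise $w\to q\to p$ in $H$, which forces $w\to p$ in $H$. Again $p\in U_w$.

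Thus the subgraph $H'$ of $H$ induced on $U_w$ retains the spouses and witnesses of its members. It is reduced, and it has a bi-directional link if $U_w$ has a confounded member.

On the other hand, $H'$ generates every law on $U_w$. In $H$, let $w$ draw a joint value for $U_w$, and let each member copy its coordinate. This law also has a realization in $G$. There $w$ has no active child, so it can be silenced without changing the law of $U_w$. That law is therefore in $M(G)=M(H)$, and hence in $M(H')$. So $H'$ is equivalent to a complete dag, and by Theorem 1 it has no bi-directional link. □

These results combine into the main theorem.

**Theorem 2** *Two hybrid graphs generate the same distributions if and only if they have the same exact pattern. For $n$ observables, this can be decided in $O(n^3)$ time.*

**Proof:** By Lemma 1 we may assume both graphs are reduced. If they are equivalent, they have the same adjacencies and uncoupled head-to-head nodes (Lemma 2). They have the same bi-directional links (Theorem 1) and the same arrows at confounded variables (Lemma 7, applied in both directions). Their exact patterns therefore agree. In particular, two reductions of one graph give the same exact pattern.

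Conversely, suppose the exact patterns agree, and draw the hidden variables $\lambda_{uv}$ explicitly in both graphs. The resulting dags have the same links. They also have the same uncoupled head-to-head nodes. Those involving a hidden parent, or two parents that are spouses, use only arrows at confounded variables. The others are recorded in the pattern directly. By the theorem for dags quoted in Section 1 (see also [Chickering 95]), the two dags generate the same joint laws, and so the same laws on the observables.

Each exchange makes some variable unconfounded, so there are at most $n$ of them, and each is found in $O(n^2)$ time. The pattern is then obtained by inspecting triples. □

**Corollary 1** *Two hybrid graphs are equivalent if and only if they are connected by a sequence of exchanges and inverse exchanges.*

**Proof:** Sufficiency is Lemma 1. For necessity, reduce both graphs and consider the two dags in the preceding proof. By [Chickering 95], equivalent dags are connected by reversals of arrows on which they differ, where each reversed arrow $u\to v$ has endpoints with otherwise identical parents. Here $u$ and $v$ are observables with no common hidden parent, so both are unconfounded. Both orientations then arise by an exchange from $u\leftrightarrow v$. □

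This is the counterpart, for whole distributions, of the transformational result of [Zhang and Spirtes 05] for independencies.

In Figure 1(b), exchanges successively produce $1\to4$, $3\to2$ and $2\to4$, leaving a complete dag. Models (a) and (c) are already reduced and have different nonempty sets of bi-directional links. The three models are therefore pairwise inequivalent.

## 5 Applications to the Synthesis of Causal Models

An equivalence criterion tells a model builder which features of a model have observable consequences. The proof of Theorem 2 gives a simple answer for hybrid graphs. Once the removable hidden variables have been exchanged for arrows, two models are equivalent exactly when they would be equivalent with the remaining hidden variables observed.

This determines far more than conditional independence does. Split $n\ge6$ variables into two nearly equal halves, and join all pairs within each half by bi-directional links. Join each remaining pair either by a bi-directional link or by an arrow from the first half to the second. This gives $2^{\lfloor n^2/4\rfloor}$ reduced graphs. None implies any independence, so they all have the same pattern in the sense of [Verma and Pearl 90]. By Theorem 2, no two are equivalent.

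Theorem 1 also gives a complete test for a *genuine hidden common cause*, meaning one present in every equivalent embedded model. A link $u\leftrightarrow w$ of a hybrid graph is genuine if and only if it survives in the exact pattern. The competing models here are unrestricted: their hidden variables may have any number of children, and may confound a cause with its direct effect.

Two questions are left open. Theorem 2 requires both models to be hybrid graphs, so it does not decide equivalence between two models of that unrestricted kind. Also, the separating laws of Section 3 use rare events, and no bound is given on the number of samples needed to recover an exact pattern.

## References

[Ali et al 09] R.A. Ali, T.S. Richardson and P. Spirtes, Markov Equivalence for Ancestral Graphs, *Annals of Statistics* 37, 2009.

[Ansanelli et al 25] M.M. Ansanelli, E. Wolfe and R.W. Spekkens, The Observational Partial Order of Causal Structures with Latent Variables, arXiv:2502.07891, 2025.

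[Brito and Pearl 02] C. Brito and J. Pearl, A New Identification Condition for Recursive Models with Correlated Errors, *Structural Equation Modeling* 9, 2002.

[Chickering 95] D.M. Chickering, A Transformational Characterization of Equivalent Bayesian Network Structures, *Proceedings*, UAI, 1995.

[Evans 16] R.J. Evans, Graphs for Margins of Bayesian Networks, *Scandinavian Journal of Statistics* 43, 2016.

[Evans 18] R.J. Evans, Margins of Discrete Bayesian Networks, *Annals of Statistics* 46, 2018.

[Evans 23] R.J. Evans, Latent-Free Equivalent mDAGs, *Algebraic Statistics* 14, 2023. arXiv:2209.06534.

[Fritz 12] T. Fritz, Beyond Bell's Theorem: Correlation Scenarios, *New Journal of Physics* 14, 2012.

[Henson et al 14] J. Henson, R. Lal and M.F. Pusey, Theory-Independent Limits on Correlations from Generalized Bayesian Networks, *New Journal of Physics* 16, 2014.

[Hu and Evans 20] Z. Hu and R.J. Evans, Faster Algorithms for Markov Equivalence, *Proceedings*, UAI, 2020.

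[Popescu and Rohrlich 94] S. Popescu and D. Rohrlich, Quantum Nonlocality as an Axiom, *Foundations of Physics* 24, 1994.

[Rosset et al 18] D. Rosset, N. Gisin and E. Wolfe, Universal Bound on the Cardinality of Local Hidden Variables in Networks, *Quantum Information and Computation* 18, 2018.

[Spirtes and Richardson 96] P. Spirtes and T.S. Richardson, A Polynomial Time Algorithm for Determining DAG Equivalence in the Presence of Latent Variables and Selection Bias, *Proceedings*, 6th International Workshop on Artificial Intelligence and Statistics.

[Steudel and Ay 15] B. Steudel and N. Ay, Information-Theoretic Inference of Common Ancestors, *Entropy* 17, 2015.

[van Ommen 24] T. van Ommen, Efficiently Deciding Algebraic Equivalence of Bow-Free Acyclic Path Diagrams, *Proceedings*, UAI, 2024.

[Verma and Pearl 90] T.S. Verma and J. Pearl, Equivalence and Synthesis of Causal Models, *Proceedings*, UAI, 1990.

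[Zhang and Spirtes 05] J. Zhang and P. Spirtes, A Transformational Characterization of Markov Equivalence for Directed Acyclic Graphs with Latent Variables, *Proceedings*, UAI, 2005.
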